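\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\begin{document}

\title{A short proof of the accuracy and efficiency bounds for sequential estimators of relative risk, odds ratio and their logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mendo recently introduced sequential estimators of the relative risk, the odds ratio and their logarithms from paired samples, and showed that they have guaranteed accuracy and are nearly efficient for rare events. This paper gives a short, self-contained proof of those results, including the variance bounds that the original proof takes from other works. The argument uses two coefficients of a binomial series, the second moment of a stopped random walk and elementary inequalities. For the logarithmic parameters it also lowers the bound on the mean-square error from $1/(r-5/4)$ to $1/(r-1/2)$, where $r$ is the parameter of the stopping rule.
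\end{abstract}

\section{Introduction}
\label{sec:intro}

Let an attribute occur with probabilities $p_1,p_2\in(0,1)$ in two populations, and write $q_i=1-p_i$. The populations are usually compared through the \emph{relative risk} (RR) $p_1/p_2$, the \emph{odds ratio} (OR) $p_1q_2/(p_2q_1)$, or their logarithms (LRR and LOR). For each of these, Mendo \cite{Mendo26} constructed an unbiased sequential estimator that draws independent samples in pairs, one from each population. The main result of that work is a lower bound on the efficiency of the estimators \cite[theorem~2]{Mendo26}. It rests on a guarantee for the \emph{mean-square error} (MSE) \cite[theorem~1]{Mendo26}, and it leads to bounds that are uniform in $p_1/p_2$ \cite[theorems~3 and~4]{Mendo26}. All four theorems are proved here, under the same numbers.

The work in the original proof lies in three places, and each is simplified.

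The first is the MSE, for which \cite{Mendo26} relies on the earlier paper \cite{Mendo25}. In the logarithmic case, that paper encloses harmonic sums between two shifted logarithms, bounds the squared logarithm by a rational function, and then bounds several inverse moments. Here the mean and the exact variance are read from two coefficients of a binomial series, and the variance is bounded by a telescoping sum. This gives a stronger result. For RR and OR, \cite{Mendo25} quotes an inequality of Pathak and Sathe \cite{Pathak84}, which is proved here in a few lines.

The second is the number of pairs. For RR and LRR, \cite{Mendo26} computes the conditional first and second moments of the sample counts in an inner loop, and combines them by the law of total variance. Here the difference between the two sample sizes is viewed as a stopped symmetric random walk, so that none of those moments is needed.

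The third is the passage to uniform bounds, which in \cite{Mendo26} takes three minimizations by differentiation, one of them with three cases and Descartes' rule of signs. These are replaced by two uses of the inequality $x+y\geq2\sqrt{xy}$ and a termwise comparison.

The tools are classical. The unbiased estimators of a probability and of its logarithm under \emph{inverse binomial sampling} go back to Haldane \cite{Haldane45} and DeGroot \cite{DeGroot59}. The variance of the latter was computed by van Opheusden et al.\ \cite{Opheusden20} when sampling stops at the first success, and in general it can be expanded in a series by the method of Afendras et al.\ \cite{Afendras11}. The formula used below is the familiar one for the Fisher information about the shape parameter of a negative binomial distribution \cite{Fisher41}. It applies because the estimation error is, up to sign, the score for that parameter. The random walk step is the easy half of Wald's second identity \cite{Chow65}. The contribution of this paper is the use of these tools to shorten the proof, together with the improved constant.

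Throughout, $q=1-p$ and $H_n=1+1/2+\cdots+1/n$. The notation $N\sim\mathrm{NB}(k,p)$ means that $N$ is the position of the $k$-th success in independent trials with success probability $p$, so that
\begin{equation}
\label{eq:nb}
\Pr[N=n]=\binom{n-1}{k-1}p^kq^{n-k}\quad(n\geq k),\qquad \E[N]=\frac kp,\qquad \Var[N]=\frac{kq}{p^2}.
\end{equation}
The binomial series will be used in the form
\begin{equation}
\label{eq:binom}
\sum_{i=0}^\infty\frac{x(x+1)\cdots(x+i-1)}{i!}\,q^i=p^{-x},\qquad x>0.
\end{equation}
Empty sums are $0$ and empty products are $1$. Lastly, $\phi=\sqrt{p_1p_2}$, $\theta=p_1/p_2$ and $\rho=\max\{p_1,p_2\}$.

Section~\ref{sec:proc} recalls the estimators and states their accuracy. Sections~\ref{sec:pairs} and~\ref{sec:effic} deal with the number of pairs and with the efficiency, and Section~\ref{sec:concl} concludes. The proofs are collected in Appendix~\ref{sec:proofs}.

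\section{Estimation procedure}
\label{sec:proc}

The procedure of \cite{Mendo26} is stated here in terms of \emph{rounds}, each of which is one iteration of the inner loop in that reference.

\begin{algorithm}[One round]
\label{alg:round}
\leavevmode
\begin{itemize}
\item For RR and LRR, select a population with a fair coin and read a new sample from it. Output $1$ for a success from population $1$, output $0$ for a success from population $2$, and output nothing for a failure.
\item For OR and LOR, read a new sample from each population. Output $1$ if they are $(1,0)$, output $0$ if they are $(0,1)$, and output nothing otherwise.
\end{itemize}
\end{algorithm}

Rounds are independent and identically distributed. Each outputs $1$ with probability $a$ and $0$ with probability $b$, where
\begin{equation}
\label{eq:ab}
(a,b)=\begin{cases}
(p_1/2,\ p_2/2) & \text{for RR and LRR},\\
(p_1q_2,\ p_2q_1) & \text{for OR and LOR}.
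\end{cases}
\end{equation}
The successive outputs are therefore independent Bernoulli variables with parameter $p=a/(a+b)$, and $p/q=a/b$ is the RR or the OR.

Let $\zeta$ be the parameter to be estimated, fix an integer $r\geq2$, and set
\begin{equation}
(\alpha,\mu)=\begin{cases}
(1,\ 1) & \text{for RR and OR},\\
(0,\ 5/4) & \text{for LRR and LOR}.
\end{cases}
\end{equation}

\begin{algorithm}[Estimator]
\label{alg:est}
\leavevmode
\begin{enumerate}
\item Run rounds until $r+\alpha$ outputs equal $1$. Call $V'$ the number of outputs in this step.
\item Run further rounds until $r-\alpha$ new outputs equal $0$. Call $V''$ the number of outputs in this step.
\item Return
\begin{equation}
\hat\zeta=\begin{cases}
\dfrac{r}{V'-1}\cdot\dfrac{V''}{r-1} & \text{for RR and OR},\\[3mm]
H_{V''-1}-H_{V'-1} & \text{for LRR and LOR}.
\end{cases}
\end{equation}
\end{enumerate}
\end{algorithm}

The variables $V'\sim\mathrm{NB}(r+\alpha,p)$ and $V''\sim\mathrm{NB}(r-\alpha,q)$ are independent. The accuracy of $\hat\zeta$ thus reduces to facts about a single negative binomial variable.

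\begin{proposition}
\label{prop:nb}
Let $N\sim\mathrm{NB}(k,p)$ with $k\geq2$ and $p\in(0,1)$. Then $Z=(k-1)/(N-1)$ and $L=H_{N-1}-H_{k-1}$ satisfy
\begin{align}
\label{eq:Z}
\E[Z]&=p, & \Var[Z]&<\frac{p^2q}{k-2+2p},\\
\label{eq:L}
\E[L]&=-\log p, & \Var[L]&=\E\Biggl[\,\sum_{j=k}^{N-1}\frac1{j^2}\Biggr]<\frac{q}{k-1/2}.
\end{align}
\end{proposition}

Equation~\eqref{eq:Z} is known \cite{Haldane45,Pathak84} (see also Sathe \cite{Sathe77}), and is proved only to keep the argument self-contained.

Let $\varepsilon$ denote the relative MSE, $\E[(\hat\zeta-\zeta)^2]/\zeta^2$, for RR and OR, and the MSE, $\E[(\hat\zeta-\zeta)^2]$, for LRR and LOR. Following \cite{Mendo26}, define for RR and OR
\begin{equation}
\label{eq:tau1}
\tau=1-\frac{pq}{r-1+2p},
\end{equation}
and for LRR and LOR
\begin{equation}
\label{eq:tau2}
\tau=\left(r-\frac54\right)\left(\frac{r^2-r/4-1/4}{(r-1+p)(r-p)(r-1/2)}-\frac{pq\,(r-2)}{(r-1/2)^2(r-3/2)}\right).
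\end{equation}

\begin{theorem}
\label{thm:mse}
For all $r\geq2$ and $p_1,p_2\in(0,1)$, each of the four estimators is unbiased and has
\begin{equation}
\label{eq:mse}
\varepsilon<\frac{\tau}{r-\mu}<\frac1{r-\mu}.
\end{equation}
For LRR and LOR, moreover,
\begin{equation}
\label{eq:mselog}
\varepsilon<\frac1{r-1/2}<\frac{\tau}{r-\mu}.
\end{equation}
\end{theorem}

Given a target $A>0$, the choice $r=\lceil1/A+\mu\rceil$ therefore guarantees $\varepsilon<A$. Equation~\eqref{eq:mse} contains \cite[theorem~1]{Mendo26}. Equation~\eqref{eq:mselog} sharpens it, and shows that for LRR and LOR any $r\geq\max\{2,\,1/A+1/2\}$ is enough.

\section{Average number of input pairs}
\label{sec:pairs}

Let $U_i$ be the number of samples that Algorithm~\ref{alg:est} reads from population $i$. Samples arrive in pairs, unread ones are kept, and a pair is drawn only when a required sample is not in stock. The number of pairs drawn is then
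\begin{equation}
\label{eq:U}
U=\max\{U_1,U_2\}=\frac{U_1+U_2}2+\frac{|U_1-U_2|}2.
\end{equation}
The cost of pairing is measured by the \emph{sampling efficiency factor} $\sigma=\E[U_1+U_2]/(2\E[U])$, which is at most $1$. Define
\begin{equation}
\label{eq:m}
m=\begin{cases}
\dfrac{r+\alpha}{p_1}+\dfrac{r-\alpha}{p_2} & \text{for RR and LRR},\\[3mm]
\dfrac{r+\alpha}{p_1q_2}+\dfrac{r-\alpha}{p_2q_1} & \text{for OR and LOR}.
\end{cases}
\end{equation}
The next result corresponds to \cite[propositions~4 and~5]{Mendo26}.

\begin{proposition}
\label{prop:pairs}
In all cases $\E[U]=m/\sigma$. For OR and LOR, $\sigma=1$. For RR and LRR, $\E[U]<m+\sqrt{m/2}$ and
\begin{equation}
\label{eq:sigma}
\sigma>\frac1{1+1/\sqrt{2m}}\geq\frac{2\sqrt[4]{r^2-\alpha^2}}{2\sqrt[4]{r^2-\alpha^2}+\sqrt\phi},
\end{equation}
so that $\sigma\to1$ as $\phi\to0$.
\end{proposition}

The joint distribution of $U_1$ and $U_2$, which is also derived in \cite{Mendo26}, plays no role in the theorems and is not considered here.

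\section{Estimation efficiency}
\label{sec:effic}

The \emph{efficiency} is defined in \cite{Mendo26} as the Cram\'er--Rao bound for $\E[U]$ pairs divided by the variance of the estimator:
\begin{equation}
\label{eq:eta}
\eta=\frac{(\partial\zeta/\partial p_1)^2\,p_1q_1+(\partial\zeta/\partial p_2)^2\,p_2q_2}{\E[U]\Var[\hat\zeta]}.
\end{equation}
For RR and LRR, let
\begin{equation}
\label{eq:omega1}
\omega=\frac{p_1+p_2-2p_1p_2}{(r+\alpha)p_2+(r-\alpha)p_1}
=\frac{1/\sqrt\theta+\sqrt\theta-2\phi}{(r+\alpha)/\sqrt\theta+(r-\alpha)\sqrt\theta},
\end{equation}
and for OR and LOR, let
\begin{equation}
\label{eq:omega2}
\begin{split}
\omega&=\frac{p_1q_1+p_2q_2}{(r+\alpha)p_2q_1+(r-\alpha)p_1q_2}\\
&=\frac{1/\sqrt\theta+\sqrt\theta-\phi(1/\theta+\theta)}{(r+\alpha)(1/\sqrt\theta-\phi)+(r-\alpha)(\sqrt\theta-\phi)}.
\end{split}
\end{equation}
In each case the second form results from $p_1=\phi\sqrt\theta$ and $p_2=\phi/\sqrt\theta$. The main theorem reads as follows.

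\begin{theorem}
\label{thm:effic}
For all $r\geq2$ and $p_1,p_2\in(0,1)$, each of the four estimators has
\begin{equation}
\label{eq:effic}
\eta>\frac{(r-\mu)\,\omega\,\sigma}{\tau},
\end{equation}
where $\sigma$ satisfies Eq.~\eqref{eq:sigma} for RR and LRR, and equals $1$ for OR and LOR. For LRR and LOR the stronger bound $\eta>(r-1/2)\,\omega\,\sigma$ holds.
\end{theorem}

The dependence on $\theta$ is removed by the last two theorems.

\begin{theorem}
\label{thm:rr}
For RR and LRR, and all $r\geq2$ and $p_1,p_2\in(0,1)$,
\begin{equation}
\label{eq:rr}
\eta>\frac{r-\mu}{r+\alpha}\cdot\frac{r-\sqrt{\alpha^2+\phi^2(r^2-\alpha^2)}}{r-\alpha}\cdot\frac{2\sqrt[4]{r^2-\alpha^2}}{2\sqrt[4]{r^2-\alpha^2}+\sqrt\phi}.
\end{equation}
The right-hand side decreases in $\phi$. If $r\geq1/A+\mu$, then
\begin{equation}
\label{eq:lim}
\liminf_{\phi\to0}\eta\geq\frac{r-\mu}{r+\alpha}\geq\frac1{1+A(\mu+\alpha)}.
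\end{equation}
For LRR these statements also hold with $\mu$ replaced by $1/2$.
\end{theorem}

\begin{theorem}
\label{thm:or}
For OR and LOR, and all $r\geq2$ and $p_1,p_2\in(0,1)$,
\begin{equation}
\label{eq:or}
\eta>\frac{r-\mu}{r+\alpha}\,(1-\rho).
\end{equation}
The right-hand side decreases in $\rho$. If $r\geq1/A+\mu$, then Eq.~\eqref{eq:lim} holds with $\rho\to0$ in place of $\phi\to0$. For LOR these statements also hold with $\mu$ replaced by $1/2$.
\end{theorem}

To illustrate the improved constant, take $A=0.04$ for LRR or LOR. With $\mu=5/4$ the procedure uses $r=27$, and the efficiency guaranteed in the rare-event limit is $25.75/27\approx95.4\%$. With $\mu=1/2$ it can use $r=26$, and the guarantee becomes $25.5/26\approx98.1\%$.

\section{Conclusions}
\label{sec:concl}

The accuracy and efficiency theorems of \cite{Mendo26} have been derived without recourse to any result of that paper or of \cite{Mendo25}. Most of the saving comes from two observations: the variance of the harmonic estimator is the mean of a sum of inverse squares, and the imbalance between the two sample sizes is a stopped random walk. The first of these also shows that the LRR and LOR estimators are more accurate and more efficient than the earlier bounds indicated.

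\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:nb}}

By Eq.~\eqref{eq:nb}, $\frac{n-k}{n-1}\Pr[N=n]=q\Pr[N=n-1]$ for $n\geq k$. Since $1-Z=(N-k)/(N-1)$, it follows that for every bounded function $f$,
\begin{equation}
\E[(1-Z)f(N)]=q\E[f(N+1)].
\end{equation}
Taking $f=1$ gives $\E[Z]=p$. Taking $f(n)=(k-1)/(n-1)$ gives $pq-v=(k-1)q\E[1/N]$, where $v=\Var[Z]$. Also, $NZ^2=(k-1)Z+Z^2$ has mean $(k-1)p+p^2+v$. The Cauchy--Schwarz inequality $p^2\leq\E[1/N]\E[NZ^2]$ therefore reads
\[
(k-1)p^2q\leq(pq-v)\bigl((k-1)p+p^2+v\bigr),
\]
that is, $v^2+(k-2+2p)\,pv\leq p^3q$. Dropping the term $v^2>0$ proves Eq.~\eqref{eq:Z}.

Next, $\binom{n-1}{k-1}=k(k+1)\cdots(n-1)/(n-k)!$. Hence, for $t\geq0$, Eq.~\eqref{eq:binom} with $x=k+t$ gives
\begin{equation}
\label{eq:gen}
\E\Biggl[\,\prod_{j=k}^{N-1}\Bigl(1+\frac tj\Bigr)\Biggr]
=p^k\sum_{n=k}^\infty\frac{(k+t)\cdots(n-1+t)}{(n-k)!}\,q^{n-k}=p^{-t}.
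\end{equation}
With $Q=\sum_{j=k}^{N-1}1/j^2$, the product expands as $1+Lt+(L^2-Q)t^2/2+\cdots$. Its coefficients are non-negative, so the expectation can be taken term by term. Comparing the coefficients of $t$ and $t^2$ in Eq.~\eqref{eq:gen} yields $\E[L]=-\log p$ and $\E[L^2-Q]=\log^2p$. As $Q$ is bounded, $\Var[L]=\E[Q]$. Finally,
\[
Q\leq\sum_{j=k}^{N-1}\left(\frac1{j-1/2}-\frac1{j+1/2}\right)=\frac{N-k}{(k-1/2)(N-1/2)}\leq\frac{1-Z}{k-1/2},
\]
with strict inequalities when $N>k$. Taking expectations completes the proof of Eq.~\eqref{eq:L}.
\qed

\subsection{Proof of Theorem~\ref{thm:mse}}

As in \cite{Mendo25}, the two steps of the estimator are combined by independence. For RR and OR, Eq.~\eqref{eq:Z} applies to the factor $r/(V'-1)$ with $k=r+1$. By Eq.~\eqref{eq:nb}, the factor $V''/(r-1)$ has mean $1/q$ and variance $p/((r-1)q^2)$. Thus $\E[\hat\zeta]=p/q=\zeta$ and
\[
\varepsilon<\left(1+\frac q{r-1+2p}\right)\left(1+\frac p{r-1}\right)-1
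=\frac1{r-1}\left(p+q\,\frac{r-1+p}{r-1+2p}\right)=\frac\tau{r-1},
\]
where $\tau<1$ by Eq.~\eqref{eq:tau1}.

For LRR and LOR, Eq.~\eqref{eq:L} applies to $V'$ and $V''$ with $k=r$. It gives $\E[\hat\zeta]=\log p-\log q=\zeta$ and
\[
\varepsilon<\frac q{r-1/2}+\frac p{r-1/2}=\frac1{r-1/2}.
\]
It only remains to compare this with Eq.~\eqref{eq:tau2}. Put $s=r-1/2$ and $c=r^2-r/4-1/4>0$. Since $0<pq\leq1/4$, the product $(r-1+p)(r-p)=r(r-1)+pq$ lies between $r(r-1)$ and $s^2$. In addition, $0\leq(r-2)/(r-3/2)<1$. Therefore
\begin{align*}
\frac\tau{r-5/4}&\geq\frac c{s^3}-\frac1{4s^2}=\frac1s+\frac{4r-3}{8s^3}>\frac1s,\\
\tau&\leq\frac{(r-5/4)\,c}{r(r-1)s}=1-\frac{7r-5}{16\,r(r-1)s}<1.
\end{align*}
(The last identity also appears in \cite{Mendo25}.)
\qed

\subsection{Proof of Proposition~\ref{prop:pairs}}

Let $M$ be the total number of rounds in Algorithm~\ref{alg:est}. The numbers of rounds in its first two steps are $\mathrm{NB}(r+\alpha,a)$ and $\mathrm{NB}(r-\alpha,b)$, so
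\[
\E[M]=\frac{r+\alpha}a+\frac{r-\alpha}b.
\]
For OR and LOR, $U_1=U_2=M$, which gives $\E[U]=m$ and $\sigma=1$.

For RR and LRR, $U_1+U_2=M$ has mean $2m$, and so $\E[U]=m/\sigma$. Let the rounds continue indefinitely, and set $\xi_j=1$ or $-1$ according to whether round $j$ selects population $1$ or $2$. Then
\[
U_1-U_2=\sum_{j\geq1}\xi_j\,\mathbf 1\{M\geq j\}.
\]
The event $\{M\geq j\}$ is determined by the first $j-1$ rounds, while $\xi_j$ is independent of them and has mean $0$. The summands are therefore orthogonal, and Fatou's lemma applied to the partial sums gives
\[
\E[(U_1-U_2)^2]\leq\sum_{j\geq1}\Pr[M\geq j]=2m.
\]
The variable $|U_1-U_2|$ is not constant, because it has the parity of $M$, and $M$ takes each of the values $2r$ and $2r+1$ with positive probability. Hence $\E[|U_1-U_2|]<\sqrt{2m}$, and Eq.~\eqref{eq:U} gives $\E[U]<m+\sqrt{m/2}$. This is equivalent to the first inequality in Eq.~\eqref{eq:sigma}. The second follows from $m\geq2\sqrt{r^2-\alpha^2}/\phi$, which is $x+y\geq2\sqrt{xy}$ applied to Eq.~\eqref{eq:m}.
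\qed

\subsection{Proof of Theorem~\ref{thm:effic}}

Up to sign, the derivative with respect to $p_i$ is $1/p_i$ for LRR and $1/(p_iq_i)$ for LOR. For RR and OR these derivatives are multiplied by $\zeta$. Since $\hat\zeta$ is unbiased, Eq.~\eqref{eq:eta} becomes $\eta=C/(\E[U]\,\varepsilon)$, with
\[
C=\begin{cases}
q_1/p_1+q_2/p_2 & \text{for RR and LRR},\\
1/(p_1q_1)+1/(p_2q_2) & \text{for OR and LOR}.
\end{cases}
\]
In both cases $C/m=\omega$, so Proposition~\ref{prop:pairs} gives $\eta=\omega\sigma/\varepsilon$. The two bounds now follow from Eqs.~\eqref{eq:mse} and~\eqref{eq:mselog}.
\qed

\subsection{Proof of Theorems~\ref{thm:rr} and~\ref{thm:or}}

Theorem~\ref{thm:effic} and $\tau<1$ give $\eta>(r-\mu)\,\omega\sigma$, and for LRR and LOR this also holds with $\mu=1/2$. As $\sigma$ is covered by Proposition~\ref{prop:pairs}, only $\omega$ has to be bounded.

For RR and LRR, put $d=r^2-\alpha^2$ and $R=\sqrt{\alpha^2+\phi^2d}$, so that $\alpha<R<r$ and $R^2-\alpha^2=d\,p_1p_2$. Using $x+y\geq2\sqrt{xy}$,
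\begin{align*}
&d\,(p_1+p_2)-(r-R)\bigl((r+\alpha)p_2+(r-\alpha)p_1\bigr)\\
&\qquad=(r-\alpha)(R+\alpha)p_1+(r+\alpha)(R-\alpha)p_2\\
&\qquad\geq2\sqrt{d\,(R^2-\alpha^2)\,p_1p_2}=2d\,p_1p_2.
\end{align*}
By Eq.~\eqref{eq:omega1} this says $\omega\geq(r-R)/d$, which together with Eq.~\eqref{eq:sigma} proves Eq.~\eqref{eq:rr}.

For OR and LOR, the first fraction in Eq.~\eqref{eq:omega2} has numerator at least $(1-\rho)(p_1+p_2)$ and denominator at most $(r+\alpha)(p_1+p_2)$. Thus $\omega\geq(1-\rho)/(r+\alpha)$, which proves Eq.~\eqref{eq:or}.

In Eqs.~\eqref{eq:rr} and~\eqref{eq:or}, every factor after $(r-\mu)/(r+\alpha)$ is positive, decreases in $\phi$ or $\rho$, and tends to $1$ as that variable tends to $0$. This gives the monotonicity and the first inequality in Eq.~\eqref{eq:lim}. The second holds because, for $r\geq1/A+\mu$,
\[
\frac{r+\alpha}{r-\mu}=1+\frac{\mu+\alpha}{r-\mu}\leq1+A(\mu+\alpha).
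\]
\qed

\end{document}
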